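# Reconstruction of Depth-4 Multilinear Circuits with Polylogarithmic Top Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic proper reconstruction algorithm for multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits that remains efficient as the top fan-in $k$ grows. Suppose that an $n$-variate polynomial $f$ has such a circuit in which every bottom $\Sigma\Pi$ subcircuit has at most $s$ monomials. From black-box access to $f$, the algorithm finds a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit for $f$ in time $\mathrm{poly}(n)\cdot s^{\mathrm{poly}(k)}$, where the exponent of $n$ is an absolute constant. It works over any field, given univariate root finding.

For circuits of polynomial size, the running time is quasi-polynomial when $k$ is polylogarithmic, and subexponential when $k$ is a small power of $n$. The earlier bound of Bhargava, Saraf and Volkovich [BSV20] is triply exponential in $k$ in the exponent, and is quasi-polynomial only for constant $k$ over small finite fields. Our result answers their question about super-constant top fan-in.

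## 1 Introduction

In the reconstruction problem for a class $\mathcal C$ of arithmetic circuits, an algorithm may evaluate an unknown polynomial $f$ at points of its choice. It is promised that $f$ has a small circuit in $\mathcal C$, and it must produce a circuit for $f$. The algorithm is *proper* if its output again lies in $\mathcal C$. A deterministic reconstruction algorithm in particular decides whether $f=0$. The cost of black-box polynomial identity testing (PIT) for $\mathcal C$ is therefore the natural benchmark.

Depth four is the central case, because small circuits of polynomial degree can be simulated there in subexponential size, and the simulation preserves syntactic multilinearity [AV08, KdOS19]. A *multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit* is an expression

$$f=\sum_{i=1}^k\prod_j P_{ij},$$

in which each $P_{ij}$ is written as a sum of monomials and each of the $k$ products is multilinear. Its *bottom sparsity* is the largest number of monomials in any $P_{ij}$. This is at most the size of the circuit, and may be much smaller.

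For this model, reconstruction has lagged far behind identity testing. Saraf and Volkovich [SV18] gave a hitting set of size $n^{O(k)}s^{O(k^3)}$ for circuits of size $s$, which is quasi-polynomial for every polylogarithmic $k$. The reconstruction algorithm of Bhargava, Saraf and Volkovich [BSV20] works over a finite field $\mathbb F$. It has

$$\text{running time } |\mathbb F|^{(\log s)^{e(k)}}\quad\text{and output size } 2^{(\log s)^{e(k)}},\qquad e(k)=2^{2^{k+1}}.$$

This beats brute-force interpolation only when $k<\log\log\log n$. Those authors asked whether super-constant top fan-in can be handled, and whether the dependence on the field can be improved. We answer both questions.

### 1.1 Our Result

**Theorem 1.** *Let $\mathbb F$ be a field and let $k,s\ge2$. There is a deterministic algorithm that is given $n,k,s$ and black-box access to an $n$-variate multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit over $\mathbb F$ of bottom sparsity at most $s$. It outputs an equivalent multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit over $\mathbb F$ of bottom sparsity $s^{O(k^7)}$, and takes*

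$$T=n^{O(1)}\cdot s^{O(k^{12})}$$

*steps. A step is a query, a field or bit operation, or a call that finds the roots of a univariate polynomial of degree at most $T$. All implied constants are absolute.*

The following table shows what this gives in several ranges.

| Bottom sparsity | Top fan-in | Number of steps |
|---|---|---|
| $\mathrm{poly}(n)$ | $\mathrm{polylog}(n)$ | $2^{\mathrm{polylog}(n)}$ |
| $\mathrm{poly}(n)$ | $n^{1/13}$ | $2^{o(n)}$ |
| $\mathrm{poly}(n)$ | $O(1)$ | $\mathrm{poly}(n)$ |
| $O(1)$ | any $k$ | $2^{\mathrm{poly}(k)}\,\mathrm{poly}(n)$ |

We have not tried to optimize the exponents.

**Remark 1.1.** As in [BSV20], if $\mathbb F$ has fewer than $T$ elements, we query and compute in a finite extension. The output is still over $\mathbb F$.

**Remark 1.2.** Over a finite field $\mathbb F_q$ of characteristic $p$, the bit complexity is $\mathrm{poly}(T,p,\log q)$ deterministically, or $\mathrm{poly}(T,\log q)$ with randomized root finding [Ber70]. Over $\mathbb Q$ it is $\mathrm{poly}(T,b)$ deterministically, given a bound $b$ on the bit length of the constants in the circuit. See Theorem 5.1.

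### 1.2 Related Work

Top fan-in one was settled by Shpilka and Volkovich [SV10]. Gupta, Kayal and Lokam [GKL12] gave a randomized polynomial-time algorithm for $k=2$, which Volkovich [Vol17] derandomized given square roots. For $k\ge3$, the best published result that we know of is that of [BSV20].

More is known at depth three. Karnin and Shpilka [KS09] introduced the clustering of product gates. Bhargava, Saraf and Volkovich [BSV21] treated multilinear $\Sigma\Pi\Sigma(k)$ circuits over large fields. Peleg, Shpilka and Volk [PSV24] reached slowly growing $k$, with a running time that involves a tower of exponentials in $k$. Bhargava and Shringi [BS25] obtained time $2^{\mathrm{poly}(k)}$ times a polynomial for tensor decomposition, where all gates share one known partition of the variables. In our model each gate has its own unknown partition. Another depth-4 class, sums of high powers of sparse polynomials, was recently reconstructed by Kaplan, Shpilka and Tal [KST26].

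Our proof builds on several known ideas.

- The sparsity bound of [SV18] is used to compare two circuits for one polynomial, as in [BSV20].
- Adding variables one at a time, reusing the monomials already found, is due to Zippel [Zip79]. Alternating this with a compression step follows Reed, Smith and Vetta [RSV04].
- Reading components from a matrix pencil goes back to Jennrich's algorithm [Har70]. Our matrices are coefficient matrices in the sense of Nisan [Nis91].
- Our hitting set uses the observation of [ASSS16, BSV26] that few variables meet few factors, so that certain minors are products of sparse polynomials. It also studies low-order terms after a shift, as in [SV15, ASS13, For15].

**Hardness results.** Some form of root finding is necessary, since proper reconstruction for $k=2$ already computes square roots [Vol16]. Finding an optimal set-multilinear depth-3 circuit is NP-hard [Hås90]. Our algorithm keeps the top fan-in, but does not attempt to minimize the bottom sparsity.

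### 1.3 Organization

Section 2 outlines the proof, and Section 3 collects the tools. Section 4 contains the structural results. Section 5 presents the algorithm and its analysis, and Section 6 lists open questions.

## 2 Overview of Proof

Write $f=F_1+\dots+F_k$, and call $F_I=\sum_{i\in I}F_i$ a *subsum*. The algorithm of [BSV20] merges two close gates and starts again with a larger sparsity parameter, so its losses compound $k$ times. We always reason about the original gates, whose factors are $s$-sparse, and we search for their subsums.

### 2.1 Reducing to explicit polynomials

We fix all variables to constants and release them one at a time, maintaining a $k$-gate circuit of bottom sparsity $S=s^{\mathrm{poly}(k)}$. By the sparsity bound, its gates can be grouped so that each nonzero group sum is a subsum of the hidden circuit. Releasing one variable changes only one factor of each subsum. We locate these factors by a search whose branching does not depend on $n$, and update them by linear algebra.

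This increases the sparsity, so we must compress. After grouping again, each group is a product of $s$-sparse factors and one polynomial with $s^{\mathrm{poly}(k)}$ monomials, which we can write out. It remains to split such an explicit polynomial into two subsums whenever it has more than $S$ monomials.

### 2.2 Splitting an explicit polynomial

There are two ways to annihilate a gate $F_j$ while preserving $F_1$.

1. The gates may differ in many separate factors. Then we annihilate a factor of $F_j$ by a linear functional in one variable.
2. A few factors of $F_j$ may cover a region in which $F_1$ has very many monomials. Then we take the coefficient of a monomial that $F_j$ lacks.

If neither applies, we put $F_j$ into the cluster of $F_1$. The losses from these additions are *additive*, and this is why the exponent is polynomial in $k$. Lemma 4.7 shows that the annihilations of all remaining gates can be made compatible. The sum of the cluster is then read from the points at which certain matrix pencils drop rank.

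To enumerate the monomials of the second kind, we need part of the product structure of some gate. We call this partial information a *grid*. We find a grid by removing gates, one or more at a time, while keeping many monomials, until the remaining gates have a large common factor.

## 3 Preliminaries

We work over a field $\mathbb L$, which is $\mathbb F$ or the extension in Remark 1.1, and assume that enough distinct elements of $\mathbb L$ are available. Time means steps as in Theorem 1. Logarithms are to base 2 unless a base is shown.

### 3.1 Polynomials

Let $X=\{x_1,\dots,x_n\}$. We write $\mathrm{var}(f)$ for the set of variables of $f$ and $\|f\|$ for its number of monomials. We call $f$ *$s$-sparse* if $\|f\|\le s$, and *monic* if its lexicographically leading coefficient is 1.

The factors of a nonzero multilinear polynomial are variable-disjoint, so $\|gh\|=\|g\|\,\|h\|$ whenever $gh$ is multilinear. Let $\lambda(f)$ be the largest sparsity of an irreducible factor of $f$, and let $\lambda(f)=1$ for constants.

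A *pattern* on $Y\subseteq X$ is an element $\rho\in\{0,1\}^Y$. We identify multilinear monomials with their exponent patterns. For multilinear $f$, let $f[\rho]$ be the coefficient of $\prod_{x\in Y}x^{\rho(x)}$ when $f$ is viewed as a polynomial in $Y$. The pattern *kills* $f$ if $f[\rho]=0$. Neither taking coefficients nor substituting constants increases $\|\cdot\|$ or $\lambda$.

If $f=gh\ne0$ is multilinear and $h$ is monic, then

$$g=f[\pi],\tag{1}$$

where $\pi$ is the pattern on $X\setminus\mathrm{var}(g)$ given by the leading monomial of $h$. In particular, the monic factors of a multilinear polynomial over $\mathbb F$ have coefficients in $\mathbb F$.

A *distinguishing set* for $f\neq0$ is a set of fewer than $\|f\|$ variables of $f$ on which its monomials have distinct patterns. One is found by repeatedly adding a variable that separates two monomials not yet separated.

### 3.2 Sparse Polynomials

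We use sparse interpolation in the following form.

**Lemma 3.1** (cf. [KS01]). *Given $n$ and $\sigma\ge2$, one can construct in time $\mathrm{poly}(n,\sigma)$ a curve $\gamma\in\mathbb L[\tau]^n$ such that:*

1. *$g\circ\gamma\ne0$ for every nonzero $\sigma$-sparse $g$ with individual degrees less than $\sigma$;*
2. *every $\sigma$-sparse multilinear $g$ can be computed from $g\circ\gamma$ in time $\mathrm{poly}(n,\sigma)$.*

*Proof.* The exponent vectors $e$ of $g$ give distinct integers $\sum_i e_i\sigma^i$, and only $\mathrm{poly}(n,\sigma)$ primes divide one of their differences. So for some prime $p\le\mathrm{poly}(n,\sigma)$, the curve $x_i=t^{\sigma^i\bmod p}$ sends the monomials of $g$ to distinct powers of $t$.

Take these curves for all primes up to that bound, together with the curves obtained from them by setting one coordinate to zero. Interpolate $\gamma$ through enough points of each curve to determine the restriction of $g$ to it. This gives the first claim. For the second, choose a prime for which the restriction has the most terms. This prime separates the monomials, and setting $x_i=0$ shows which of them contain $x_i$. ∎

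**Lemma 3.2** ([SV10]; see [BSV20, Lemma 3.6]). *Given black-box access to a nonzero multilinear $f$ with $\lambda(f)\le\sigma$, its factorization into irreducibles can be computed deterministically in time $\mathrm{poly}(n,\sigma)$.*

### 3.3 Matrix Pencils

**Lemma 3.3** ([RR00]; [Kal85] for bit complexity over $\mathbb Q$). *The roots in $\mathbb L(\tau)$ of a nonzero polynomial in $\mathbb L[\tau][\mu]$ can be found deterministically in time polynomial in its total degree, given univariate root finding over $\mathbb L$.*

The algorithm of [RR00] finds roots in $\mathbb L[\tau]$. This suffices, since a rational root multiplied by the leading coefficient is a polynomial.

**Lemma 3.4.** *Let $\mathbb K$ be a field, let $M'(\mu)$ be a matrix over $\mathbb K[\mu]$, let $\mu_0\in\mathbb K$, and let $u,v,\ell,\ell'$ be vectors over $\mathbb K$ such that*

$$\ell^{\mathsf T}M'(\mu)=0,\qquad M'(\mu)\ell'=0,\qquad \ell^{\mathsf T}u\ne0,\qquad v^{\mathsf T}\ell'\ne0.$$

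*Put $M(\mu)=M'(\mu)+(\mu-\mu_0)uv^{\mathsf T}$. Then $\mu_0$ is a root of every nonzero minor of $M(\mu)$ of largest order.*

*Proof.* Work over $\mathbb K(\mu)$. If $My=0$, multiplying by $\ell^{\mathsf T}$ gives $v^{\mathsf T}y=0$, and so $M'y=0$. Thus $\ker M\subseteq\ker M'$, and $\ell'$ shows that the inclusion is strict. Hence

$$\operatorname{rank}M(\mu)>\operatorname{rank}M'(\mu)\ge\operatorname{rank}M'(\mu_0)=\operatorname{rank}M(\mu_0).\qquad∎$$

## 4 Depth-4 Multilinear Circuits

**Definition 4.1.** A *gate* is a nonzero multilinear polynomial, stored as a scalar times its monic irreducible factors. A *$(k,s)$-circuit* is a list of at most $k$ gates $F_i$ with $\lambda(F_i)\le s$. It computes their sum.

The *blocks* of a gate $F$ are the pairs $(\mathrm{var}(P),P)$ for its monic irreducible factors $P$, and the pairs $(\{x\},1)$ for $x\in X\setminus\mathrm{var}(F)$.

The $(k,s)$-circuits compute exactly the polynomials in the hypothesis of Theorem 1. Two blocks are equal if they are equal as pairs. Containment and intersection of blocks refer to their variable sets, which partition $X$. We will use the following immediate facts.

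- A pattern $\rho$ does not kill $F$ if and only if every block has a monomial that agrees with $\rho$ on their common variables.
- In that case, every block of $F[\rho]$ is contained in a block of $F$. Every block of $F$ that avoids the domain of $\rho$ is a block of $F[\rho]$.

We fix the parameters

$$c=256k^2,\quad W=s^{5ck^2},\quad S=W^{2k},\quad S'=kS^{20k^2},\quad N=(2S')^{20k^2}.$$

Thus $S=s^{O(k^5)}$, $S'=s^{O(k^7)}$ and $\log N\le2^{20}k^9\log s$. It follows that

$$2k\,s^{2ck}(s\log N+1)\le s^{2ck+10k+24}\le W.\tag{2}$$

A $(k,s)$-circuit is *bounded* if each of its gates has at most $N$ monomials.

**Lemma 4.2** (Sparsity bound [SV18]; stated in this form in [BSV20, Lemma 4.7]). *Let $\sigma\ge2$, and let $G_1,\dots,G_m$ be gates with $\lambda(G_i)\le\sigma$. Suppose that their sum is zero, that no nonempty proper subsum is zero, and that their gcd is 1. Then $\|G_i\|\le\sigma^{5m^2}$ for every $i$.*

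**Corollary 4.3.** *Let $(F_1,\dots,F_r)$ and $C$ be $(k,\sigma)$-circuits for the same polynomial, and suppose that no nonempty subsum $F_I$ is zero. Then the gates of $C$ can be partitioned into groups whose nonzero sums are $F_{I_1},\dots,F_{I_p}$, for some partition $I_1,\dots,I_p$ of $[r]$.*

*Moreover, for each $l$ some polynomial $D_l$ divides every gate of the corresponding group and every $F_i$ with $i\in I_l$, with $\|F_i/D_l\|\le\sigma^{20k^2}$. In particular, $\lambda(F_{I_l})\le k\sigma^{20k^2}$.*

*Proof.* Partition the $F_i$ and the negated gates of $C$ into minimal sets with sum zero. A set that contains some $F_i$ also contains a gate of $C$. Divide the members of each set by their gcd, and apply Lemma 4.2 with $m\le2k$. ∎

### 4.1 A Hitting Set

To keep the exponent of $n$ independent of $k$, we need a hitting set with the same property.

**Lemma 4.4.** *Given $n$, $m$ and $\sigma\ge2$, one can construct in time $\mathrm{poly}(n)\,\sigma^{O(m^2)}$ a set $\mathcal H(m,\sigma)\subseteq\mathbb L^n$ with the following property. Let $f=G_1+\dots+G_m\ne0$, where each $G_i$ is a product of $\sigma$-sparse polynomials and has individual degrees at most 2. Then $f$ is nonzero at some point of $\mathcal H(m,\sigma)$.*

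*Proof.* For $e\in\{1,2\}$, let $\partial_j^{(e)}g$ be the coefficient of $h^e$ in $g(\dots,x_j+h,\dots)$. Consider the $m\times n$ matrix $(\partial_j^{(e)}G_i)$ over $\mathbb L(X)$. Let $J_e$ be the set of indices of the columns that are not spanned by earlier columns, so $|J_e|\le m$. Let $\delta_e$ be a nonzero minor of order $|J_e|$ on these columns, with $\delta_e=1$ if $J_e$ is empty. Apply Cramer's rule and sum the rows. For each $j\notin J_e$ this gives polynomials $q_p$ with

$$\delta_e\,\partial_j^{(e)}f=\sum_{p\in J_e,\ p<j}q_p\,\partial_p^{(e)}f.\tag{3}$$

At most $2m$ factors of $G_i$ involve a variable indexed by $J_e$. The other factors can be pulled out of row $i$ of the minor. So $\delta_e$ is a product of polynomials with at most $m!\,\sigma^{2m^2}$ monomials and individual degrees at most $2m$. Let $\gamma$ be the curve of Lemma 3.1 for the parameter $\sigma^{4m^2}$. Then $(\delta_1\delta_2)\circ\gamma\ne0$. Let $\mathcal A$ be the image under $\gamma$ of $4mn\deg\gamma+1$ distinct field elements. Some $a\in\mathcal A$ satisfies $\delta_1(a)\delta_2(a)\ne0$.

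Expand in the variables $y_i=x_i-a_i$, giving $y_i$ weight $i$. Let $d$ be the least weight of a monomial of $f$, and let $f^*$ be the part of $f$ of weight $d$. Every monomial on the right side of (3) has weight greater than $d-ej$. Since $\delta_e(a)\ne0$, the same holds for $\partial_j^{(e)}f$. Its part of weight $d-ej$ is $\partial_j^{(e)}f^*$, which is therefore zero.

It follows that $f^*$ does not involve $y_j$ for $j\notin J_1\cup J_2$. Hence $\|f^*\|\le3^{2m}$, and $f^*(b)\ne0$ for some $b\in\mathcal A$. Then

$$f(a_1+b_1t,\ a_2+b_2t^2,\ \dots,\ a_n+b_nt^n)$$

is a nonzero polynomial of degree at most $2n^2$. Let $\mathcal H(m,\sigma)$ consist of these points for all $a,b\in\mathcal A$ and $2n^2+1$ values of $t$. ∎

### 4.2 Grids and Separators

**Definition 4.5.** A *grid* consists of disjoint sets $Z_1,\dots,Z_p\subseteq X$, called *cells*, and pattern sets $\Sigma_l\subseteq\{0,1\}^{Z_l}$, with $|Z_l|\le s$ and $|\Sigma_l|\ge2$. We allow $p=0$. The *size* of the grid is $\prod_l|\Sigma_l|$. A *grid pattern* is obtained by choosing some of the cells and one member of $\Sigma_l$ on each chosen cell.

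The grid *fits* a gate $F$ if every cell lies inside a block of $F$ and no grid pattern kills $F$. The *weight* of a block $P$ of $F$ is then

$$w(P)=\sum_{Z_l\subseteq P}\log_s|\Sigma_l|.$$

The weight of a family of blocks is the sum of their weights. A block $P$ has at least $s^{w(P)}$ monomials. So $w(P)\le1$ if $\lambda(F)\le s$, and a block with a single monomial contains no cell.

**Definition 4.6.** Let $(F_1,\dots,F_r)$ be a circuit and let $\emptyset\ne I\subsetneq[r]$. A *common block* is a block of every $F_i$ with $i\in I$. Take six disjoint sets $Y_1,Y_2,A_1,B_1,A_2,B_2\subseteq X$ and patterns $\rho_t$ on $Y_t$. Put

$$V=A_1\cup B_1\cup A_2\cup B_2,\qquad U=V\cup Y_1\cup Y_2.$$

These data form a *separator* for $I$ if the following two conditions hold.

- **(S1)** Every variable of $U$ lies in a common block. Each common block meets at most one of the sets $Y_1$, $Y_2$ and $\{x\}$, for $x\in V$. Neither $\rho_1$ nor $\rho_2$ kills any $F_i$ with $i\in I$.
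- **(S2)** For some $J\subseteq[r]\setminus I$, both $\rho_1$ and $\rho_2$ kill $F_j$ for every $j\notin I\cup J$. Each of $A_1,B_1,A_2,B_2$ is a disjoint union of pairs, one pair of *probes* for each $j\in J$.

To define a probe, let $x\in V$ lie in the common block $P$ and in the block $P'$ of $F_j$. Then $x$ is a probe for $j$ if $P'\cap V=\{x\}$ and one of the following holds:

- (a) $P\not\subseteq P'$;
- (b) $P\ne P'$ and $P'\cap U=\{x\}$.

The last condition ensures that the two gates still differ at $x$ after coefficients are taken in other variables of $U$. The following lemma is our main structural result.

**Lemma 4.7.** *Let $(F_1,\dots,F_r)$ be a $(k,s)$-circuit and let $Z\subseteq X$. Fix a grid that fits $F_1$ and whose cells lie in $Z$. Then at least one of the following holds.*

1. *Some $\emptyset\ne I\subsetneq[r]$ has a separator in which $V\subseteq Z$ and $\rho_1,\rho_2$ are grid patterns.*
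2. *The blocks of $F_1$ that are not shared by all gates have total weight at most $5ck^2$. The variables of $Z$ in these blocks are covered by at most $2ck$ blocks, each belonging to some gate.*

*Proof.* **Growing the cluster.** Start with $I=\{1\}$. For each $j\notin I$ define a bipartite multigraph. Its left vertices are the common blocks of $I$ that are not blocks of $F_j$. Its right vertices are the blocks of $F_j$. Each variable of $Z$ that lies in a left block is an edge between the two blocks containing it. An edge is *crossing* if its left block is not contained in its right block.

Build a matching $\mathcal M_j$ greedily, scanning all crossing edges before the others, and stop if it reaches $c$ edges. Let $\mathcal P_j$ be the family of unmatched left blocks all of whose edges end in matched right blocks. Call $j$

- *heavy* if $w(\mathcal P_j)\ge4ck$;
- *scattered* if it is not heavy and $|\mathcal M_j|=c$;
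- *close* otherwise.

If $j$ is close, then $\mathcal M_j$ is a maximal matching. So all edges are covered by fewer than $2c$ matched blocks, and every left block is matched or belongs to $\mathcal P_j$. The left blocks therefore have total weight at most $c+4ck\le5ck$.

While some $j$ is close, add it to $I$ and rebuild the graphs. The blocks that cease to be common are exactly the left blocks of $j$. If $I$ reaches $[r]$, summing over the fewer than $k$ additions gives the second alternative. Otherwise every $j\notin I$ is heavy or scattered, and we build a separator. Let $J$ be the set of scattered indices.

**Choosing the probes.** For $j\in J$ and $x\in\mathcal M_j$, let $\mathcal P_{j,x}$ consist of the blocks of $\mathcal P_j$ contained in the right block of $x$. For fixed $j$ these families are disjoint and have total weight less than $4ck$. So at least $c/2$ edges $x\in\mathcal M_j$ satisfy $w(\mathcal P_{j,x})\le8k$. For each $j\in J$, draw eight such edges uniformly and independently.

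Consider an ordered pair of draws $x,x'$, where $x$ is drawn for $j$. Given $x'$, at most two edges of $\mathcal M_j$ have an end that contains $x'$. Thus $x'$ lies in an end of $x$ with probability at most $4/c$. There are fewer than $64k^2=c/4$ ordered pairs, so we can fix draws for which this never happens. In particular, the drawn variables are distinct. Put two of the draws for each $j$ into each of $A_1,B_1,A_2,B_2$.

Call a common block *reserved* if it is a matched left block for some $j\in J$, or belongs to $\mathcal P_{j,x}$ for some $x$ drawn for $j$. The reserved blocks have total weight at most $ck+64k^2$.

**Choosing the patterns.** For each heavy $j$ choose two subfamilies of $\mathcal P_j$, each with weight in $(c,c+1]$. Choose them so that all these subfamilies are disjoint and contain no reserved block. This can be done greedily, because each block has weight at most 1 and

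$$ck+64k^2+2k(c+1)\le4ck.$$

The cells inside one such subfamily carry more than $s^c$ grid patterns defined on all of those cells. Their variables lie in at most $c$ blocks of $F_j$, so at most $s^c$ of these patterns fail to kill $F_j$. Choose one that kills it. Let $\rho_1$ be the union of the patterns chosen for the first subfamilies, and $\rho_2$ the union for the second subfamilies.

These are grid patterns, so they do not kill $F_1$. Their domains lie in common blocks, so they kill no $F_i$ with $i\in I$. The drawn variables lie in distinct reserved blocks. This proves (S1).

**Checking the probes.** Let $x$ be drawn for $j$, with left block $P$ and right block $P'$. Then $P\ne P'$ and $P'\cap V=\{x\}$. If $x$ is crossing, (a) holds.

Suppose that $x$ is not crossing and that some $y\in Y_1\cup Y_2$ lies in $P'$. The common block $Q$ containing $y$ is not reserved. It is not a block of $F_j$: otherwise $Q=P'$ would contain $x$, and would equal the reserved block $P$. So $y$ is an edge from the unmatched left block $Q$ to $P'$.

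Every crossing edge was scanned before $x$ entered the matching, and both $Q$ and $P'$ were free until then. Hence $y$ is not crossing, that is, $Q\subseteq P'$. But then $Q\in\mathcal P_{j,x}$ is reserved, a contradiction. So (b) holds, and (S2) follows. ∎

## 5 The Reconstruction Algorithm

For a point $a\in\mathbb L^n$, write $g^{(j)}=g(x_1,\dots,x_j,a_{j+1},\dots,a_n)$. The algorithm uses three subroutines. **Extend** adds one variable (Lemma 5.3), and **Compress** restores the sparsity $S$ (Lemma 5.6).

The third is **Merge**$(C,\sigma)$, whose input is a $(k,\sigma)$-circuit $C$. For each of the at most $k^k$ partitions of the gates, it outputs the circuit formed by the nonzero group sums, provided that all of them have $\lambda\le k\sigma^{20k^2}$. To do so, it tests each group sum for zero with Lemma 4.4, runs Lemma 3.2 on it within the stated time bound, and verifies the answer with Lemma 4.4. For $\sigma\le2S'$ this takes time $\mathrm{poly}(n)N^{O(k^2)}$.

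**Algorithm 1: Reconstruct.** If $f$ vanishes on $\mathcal H(k,s)$, return the empty circuit. Otherwise do the following for each point $a$ in the set of Lemma 5.2 with $f(a)\ne0$. Move to the next point whenever a step has no successful choice.

1. Let $C_0$ consist of the constant gate $f(a)$.
2. For $j=1,\dots,n$:
   - (a) Run Extend on each circuit in Merge$(C_{j-1},S)$. Let $C'$ be one successful output.
   - (b) For each $(H_1,\dots,H_p)$ in Merge$(C',2S')$ and all positive integers $r_1+\dots+r_p\le k$, run Compress$(H_l,r_l)$ for every $l$. For one choice in which all calls succeed, let $C_j$ consist of all the returned gates.
3. Return a circuit in Merge$(C_n,S)$ whose coefficients lie in $\mathbb F$.

**Theorem 5.1.** *If $f$ has a $(k,s)$-circuit over $\mathbb F$, then Algorithm 1 returns a $(k,S')$-circuit for $f$ over $\mathbb F$ in time $T=\mathrm{poly}(n)N^{O(k^3)}=\mathrm{poly}(n)\,s^{O(k^{12})}$. Over $\mathbb Q$, given a bound $b$ on the bit length of the constants in the circuit, it can be implemented with $\mathrm{poly}(T,b)$ bit operations.*

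*Proof.* The subroutines never return an incorrect circuit. So for every $a$, each $C_j$ that is produced is a $(k,S)$-circuit for $f^{(j)}$ in the variables $x_1,\dots,x_j$, and any final output is correct. We show that the run succeeds when $a$ is good in the sense of Lemma 5.2.

Fix a $(k,s)$-circuit $(F_1,\dots,F_r)$ for $f\neq0$ over $\mathbb F$, and delete gates until no nonempty subsum is zero. Since $a$ is good, no nonempty subsum vanishes at $a$. Hence Corollary 4.3 applies to $(F_1^{(j)},\dots,F_r^{(j)})$ for every $j$.

In Step 2(a), the corollary shows that Merge lists $(F_{I_1}^{(j-1)},\dots,F_{I_p}^{(j-1)})$ for some partition of $[r]$. By Lemma 5.3, Extend succeeds on it. So we obtain a $(k,2S')$-circuit $C'$ for $f^{(j)}$.

In Step 2(b), Merge lists a circuit with $H_l=F_{I_l}^{(j)}$, for a possibly different partition. The gates $F_i^{(j)}$ with $i\in I_l$ have a common divisor whose cofactors have at most $(2S')^{20k^2}=N$ monomials. By Lemma 5.6, all calls succeed with $r_l=|I_l|$.

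In Step 3, Merge lists a circuit whose gates are subsums $F_I$. This circuit is over $\mathbb F$.

There are $\mathrm{poly}(n,N)$ points $a$ and $n$ rounds for each. A round makes $k^{O(k)}$ calls, each taking time $\mathrm{poly}(n)N^{O(k^3)}$, and passes a single circuit to the next round. This gives the time bound.

Over $\mathbb Q$, use small integers as interpolation nodes. In the calls needed for the correctness proofs, every polynomial passed to Extend, Compress or Grids (Section 5.3) has the form $F_I^{(j)}[\pi]$. Its coefficients are coefficients of $F_I^{(j)}$, and by (1) those of its monic factors are ratios of such coefficients. They therefore have bit length at most a fixed polynomial in $T$ and $b$. We abandon any call whose input exceeds this bound. Between these checks, the algorithm applies a bounded number of stages of linear algebra, interpolation and factorization, each with polynomial bit complexity. ∎

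This proves Theorem 1, once the lemmas below are established. When $\mathbb L=\mathbb F$, one may return $C_n$ itself, which has bottom sparsity $s^{O(k^5)}$.

### 5.1 Adding a Variable

Keep the circuit $(F_1,\dots,F_r)$ fixed above. Call $a$ *good* if all its coordinates are nonzero and the following hold for every irreducible factor $P$ of every nonempty subsum $F_I$, and for all $0\le j\le n$.

- **(G1)** $P^{(j)}$ is irreducible or a nonzero constant.
- **(G2)** If $\|P^{(j)}\|\le S'$, then every pattern on $\{x_1,\dots,x_j\}$ that does not kill $P$ is a monomial of $P^{(j)}$.

In particular, (G1) with $j=0$ gives $F_I(a)\neq0$.

**Lemma 5.2.** *From $n,k,s$ one can construct, in time $\mathrm{poly}(n,N)$, a set that contains a good point.*

*Proof.* Up to scalars, there are at most $2^kn$ factors $P$. By (1), each of them has a $(k,s)$-circuit, and so do all its coefficients.

For distinct $x,y\in\mathrm{var}(P)$, write $P=p_{00}+p_{10}x+p_{01}y+p_{11}xy$. As in [SV10], consider

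$$\Delta_{xy}P=p_{00}p_{11}-p_{10}p_{01}=P\,p_{11}-\partial_xP\cdot\partial_yP.$$

This is nonzero, because the irreducible polynomial $P$ divides neither $\partial_xP$ nor $\partial_yP$. In contrast, $\Delta_{xy}$ vanishes on any multilinear polynomial in which $x$ and $y$ lie in different factors.

We require the following polynomials to be nonzero at $a$:

- all the variables;
- all the polynomials $\Delta_{xy}P$;
- for each $P$ and $j$, any $S'+1$ of the nonzero coefficients of $P$ with respect to $x_1,\dots,x_j$, or all of them if there are fewer.

The last requirement gives (G2) and $P^{(j)}\ne0$. The second then gives (G1).

These are $\mathrm{poly}(n)\,2^kS'$ polynomials of degree at most $2n$, and each is hit by $\mathcal H(2k^2,s)$. Their product is therefore nonzero on a curve interpolated through that set. Take more points on the curve than the degree bound for the restricted product. ∎

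**Lemma 5.3.** *There is a procedure Extend whose input is a $(k,S')$-circuit $(H_1,\dots,H_p)$ for $f^{(j-1)}$ in $x_1,\dots,x_{j-1}$. It runs in time $\mathrm{poly}(n)N^{O(k)}$, and either fails or returns a $(k,2S')$-circuit for $f^{(j)}$ in $x_1,\dots,x_j$. It does not fail if $a$ is good and $H_l=F_{I_l}^{(j-1)}$ for a partition $I_1,\dots,I_p$ of $[r]$.*

*Proof.* Let $g=\partial f^{(j)}/\partial x_j$, which we can evaluate with two queries. A *selection* is a tuple $\mathbf P=(P_1,\dots,P_p)$ in which $P_l$ is 1 or a monic irreducible factor of $H_l$. Define the vector space

$$\mathcal V(\mathbf P)=\Big\{\sum_l Q_l\,H_l/P_l\ :\ \text{every monomial of }Q_l\text{ occurs in }P_l\Big\}.$$

Its dimension is at most $kS'$. An expression of $g$ as an element of this space gives the required circuit,

$$f^{(j)}=\sum_l\big(P_l+(x_j-a_j)Q_l\big)\,H_l/P_l.$$

**The search.** For $U\subseteq X$, let $h|_U$ be obtained from $h$ by setting $x_i=a_i$ for all $x_i\notin U$. We can test whether $g|_U\in\mathcal V(\mathbf P)|_U$, and find the $Q_l$ if so, by solving a linear system with one equation for each point of $\mathcal H(2k,S')$.

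Start with $\mathbf P=(1,\dots,1)$. If the test passes for $U=X$, return the circuit. Otherwise delete variables one at a time to obtain an inclusion-minimal $U$ for which the test fails. Abandon the branch if $|U|>N$. If $|U|\le N$, branch over all ways of replacing one entry $P_l=1$ by a monic irreducible factor of $H_l$ that involves a variable of $U$. The depth is at most $k$ and the branching is at most $kN$, which gives the time bound.

**A successful selection exists.** Assume the last hypothesis of the lemma. If $F_{I_l}$ does not involve $x_j$, put $P_l^*=1$. Otherwise let $P$ be its irreducible factor involving $x_j$, and let $P_l^*$ be the monic multiple of $P^{(j-1)}$. By (G1), $P_l^*$ is 1 or an irreducible factor of $H_l$, and so it is $S'$-sparse. By (G2), every monomial of $\partial P^{(j)}/\partial x_j$ occurs in $P_l^*$. Therefore $g\in\mathcal V(\mathbf P^*)$.

Call $\mathbf P$ *consistent* if $P_l\in\{1,P_l^*\}$ for all $l$. In that case $\mathcal V(\mathbf P)\subseteq\mathcal V(\mathbf P^*)$. It suffices to show that a consistent selection at which the test fails has a consistent child. Let $U$ be the minimal set found there.

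**The set $U$ meets a missing factor.** Suppose that no $P_l^*\ne P_l$ involves a variable of $U$. For each such $l$, the restriction $P_l^*|_U$ is a constant, and it is nonzero because $H_l(a)\ne0$. The restriction of any permitted $Q_l$ is also a constant. Hence $\mathcal V(\mathbf P^*)|_U=\mathcal V(\mathbf P)|_U$, which contradicts the failure of the test.

**The set $U$ is small.** Take $0\ne h\in\mathcal V(\mathbf P^*)|_U$, and let $U_h\subseteq U$ be minimal with $h|_{U_h}\ne0$. By minimality, $h|_{U_h}$ is a scalar multiple of $\prod_{x_i\in U_h}(x_i-a_i)$. It has $2^{|U_h|}$ monomials, since all $a_i$ are nonzero.

It is also a sum of at most $k$ gates $(Q_lR_l)|_{U_h}$, where $R_l=H_l/P_l^*$. Apply Corollary 4.3 to the single gate $h|_{U_h}$ and this circuit. We obtain a common divisor $D$ of $h|_{U_h}$ and one of those gates, with $2^{|U_h|}\le\|D\|\,(S')^{20k^2}$. Every irreducible factor of $D$ vanishes at $a$, while $R_l(a)\ne0$. So $D$ divides $Q_l|_{U_h}$, and $\|D\|\le S'$. Thus $|U_h|\le2\log N$.

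Start with $U_0=\emptyset$. While restriction to $U_0$ sends some nonzero $h\in\mathcal V(\mathbf P^*)|_U$ to zero, add $U_h$ to $U_0$. Each addition shrinks the kernel, so there are at most $kS'$ additions. At the end the restriction is injective on that space, so the test also fails for $U_0$. By minimality $U=U_0$, and $|U|\le2kS'\log N\le N$. ∎

### 5.2 Extracting a Subsum

In the rest of this section, $f$ denotes a polynomial that is given explicitly.

**Lemma 5.4.** *Given a multilinear $f$ with $\|f\|\le kN$ and data as in Definition 4.6 with $|A_t|,|B_t|\le2k$, one can compute in time $\mathrm{poly}(n,N)$ a list of $2^{O(k^2)}$ multilinear polynomials, each $kN$-sparse. If the data form a separator for $I$ in a bounded circuit for $f$, then the list contains $F_I$.*

*Proof.* We always list 0, so assume that $G=F_I\ne0$. Let $\gamma$ be the curve of Lemma 3.1 for $\sigma=kN$, and write $\overline g=g\circ\gamma$. By (S1),

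$$G=G_1G_2\,R\prod_{x\in V}P_x.\tag{4}$$

Here $G_t$ is the product of the polynomials of the common blocks that meet $Y_t$, and $G_t[\rho_t]\ne0$. The polynomial $P_x=p_{x,0}+p_{x,1}x$ is that of the common block containing $x$. The factor $R$ involves no variable of these blocks.

For $t\in\{1,2\}$ and multilinear $g$, define a matrix over $\mathbb L(\tau)$ by

$$M_t(g)_{\alpha,\beta}=\overline{g[\rho_t\cup\alpha\cup\beta]},\qquad\alpha\in\{0,1\}^{A_t},\ \beta\in\{0,1\}^{B_t}.$$

By (4) and Lemma 3.1, $M_t(G)=uv^{\mathsf T}$. Up to nonzero scalars, $u$ and $v$ are the tensor products of the nonzero vectors $(\overline{p_{x,0}},\overline{p_{x,1}})$ over $x\in A_t$ and over $x\in B_t$, respectively.

**Claim.** *Let $\pi$ be a pattern on a subset of $U\setminus(Y_t\cup A_t\cup B_t)$. There are vectors $\ell,\ell'$ with $\ell^{\mathsf T}u\ne0$ and $v^{\mathsf T}\ell'\ne0$, such that $\ell^{\mathsf T}M_t(g)=0$ and $M_t(g)\ell'=0$ for all $j\notin I$ and both $g\in\{F_j,F_j[\pi]\}$.*

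For $j\notin I\cup J$, both matrices are zero. For $j\in J$, assign one of its two probes in $A_t$ to $F_j$ and the other to $F_j[\pi]$. Let $x$ be assigned to $g$. If $g[\rho_t]=0$, choose any $\ell_x$ whose inner product with $(\overline{p_{x,0}},\overline{p_{x,1}})$ is nonzero.

Otherwise let $Q=q_0+q_1x$ be the polynomial of the block of $g[\rho_t]$ containing $x$. It involves no other variable of $V$. Also $Q\ne P_x$: in case (a) of the definition of a probe, $Q$ misses a variable of $P_x$, and in case (b) the block of $F_j$ is unchanged. Each of $Q$ and $P_x$ is either 1 or a monic irreducible polynomial involving $x$. So they are not proportional over $\mathbb L(X\setminus\{x\})$, and

$$q_0p_{x,1}-q_1p_{x,0}\ne0.$$

This polynomial is $2s^2$-sparse, so it stays nonzero on $\gamma$. Put $\ell_x=(-\overline{q_1},\overline{q_0})$. Every column of $M_t(g)$ has $(\overline{q_0},\overline{q_1})$ as a tensor factor in position $x$, and $\ell_x$ annihilates this factor. Thus $\ell=\bigotimes_{x\in A_t}\ell_x$ has the required properties. The same construction on $B_t$ gives $\ell'$, and proves the claim.

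**Finding ratios.** Let $\pi$ be $\rho_1$, or a one-variable pattern $x\mapsto e$ with $x\in A_1\cup B_1$ and $e\in\{0,1\}$. Put $\theta_\pi=\overline{G[\pi]}/\overline G$. By (4), $M_2(G[\pi])=\theta_\pi M_2(G)$. Hence

$$\mu M_2(f)-M_2(f[\pi])=(\mu-\theta_\pi)M_2(G)+\sum_{j\notin I}\big(\mu M_2(F_j)-M_2(F_j[\pi])\big).$$

We can compute the left side. By the claim and Lemma 3.4, $\theta_\pi$ is a root of any of its nonzero minors of largest order. Such a minor has degree at most $4^k$ in $\mu$, so Lemma 3.3 gives at most $4^k$ candidates for $\theta_\pi$. We try all combinations of candidates for these at most $8k+1$ patterns.

**Finding $G$.** By (4), the matrix $E=M_1(G)/\overline G$ has entries

$$E_{\alpha,\beta}=\theta_{\rho_1}\prod_{x\in A_1}\theta_{x\mapsto\alpha(x)}\prod_{x\in B_1}\theta_{x\mapsto\beta(x)}.$$

So $E$ is known for the correct combination. Now

$$\mu E-M_1(f)=(\mu-\overline G)E-\sum_{j\notin I}M_1(F_j).$$

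The claim, with $t=1$ and the empty pattern, and Lemma 3.4 give at most $4^k$ candidates for $\overline G$. We decode each by Lemma 3.1, discarding failures. All matrices have at most $4^k\le N$ rows and columns, and all degrees are $\mathrm{poly}(n,N)$. ∎

Suppose that $|Z|\le kN$ and that $\mathcal G$ is a grid of size at most $sW$. Let **Subsums**$(f,Z,\mathcal G)$ be the union of the lists of Lemma 5.4 over all data in which $V\subseteq Z$ and $\rho_1,\rho_2$ are grid patterns. There are $\prod_l(1+|\Sigma_l|)\le(sW)^2$ grid patterns and at most $(|Z|+1)^{8k}$ choices of the four sets of probes. So the list has length $N^{O(k)}$, independently of $n$, and is computed in time $\mathrm{poly}(n)N^{O(k)}$. If the first alternative of Lemma 4.7 holds for a bounded circuit for $f$, the list contains the corresponding subsum $F_I$.

### 5.3 Finding a Grid

Variable-disjoint irreducible polynomials $P_1,\dots,P_p$ with $2\le\|P_l\|\le s$ define a grid of size $\prod_l\|P_l\|$. The cell $Z_l$ is a distinguishing set for $P_l$, and $\Sigma_l$ consists of the patterns of the monomials of $P_l$ on $Z_l$. This grid fits every gate divisible by all the $P_l$.

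**Algorithm 2: Grids$(f,r)$.** If $r=0$, $f=0$ or $\|f\|>kN$, output nothing. Otherwise do the following, and include the outputs of all recursive calls.

1. Factor $f$. Output the grid of every set of irreducible factors whose sparsities lie in $[2,s]$ and have product in $(W,sW]$.
2. Fix an ordered distinguishing set $Z$ for $f$. For each $g$ in Subsums$(f,Z,\emptyset)$, call Grids$(g,r-1)$ and Grids$(f-g,r-1)$.
3. For each monomial of $f$ and each prefix $\rho$ of its pattern on $Z$, call Grids$(f[\rho],r-1)$.

**Lemma 5.5.** *For $r\le k$, Algorithm 2 outputs $N^{O(k^2)}$ grids, all with size in $(W,sW]$, in time $\mathrm{poly}(n)N^{O(k^2)}$. If $\|f\|>W^{2r-1}$, then for every bounded circuit for $f$ with at most $r$ gates, some output grid fits one of its gates.*

*Proof.* At most $\log\|f\|$ factors have more than one monomial, so Step 1 considers at most $kN$ sets. Each call makes $N^{O(k)}$ recursive calls, and the depth is at most $k$. This gives the bounds.

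We prove correctness by induction on $r$. Let $D$ be the gcd of the gates. If $\|D\|>W$, then some of its factors give a grid in Step 1, and this grid fits every gate. This covers the case of a single gate. So assume that $\|D\|\le W$ and $r\ge2$. Apply Lemma 4.7 with the set $Z$ and the empty grid.

In the first alternative, Step 2 makes calls on $F_I$ and $f-F_I$. Each is a sum of at most $r-1$ of the gates, and one of them has at least $\|f\|/2>W^{2r-3}$ monomials. We are done by induction.

In the second alternative, $Z$ is covered by the blocks shared by all gates and at most $2ck$ further blocks. Assign each variable of $Z$ to one covering block that contains it. Choosing a monomial in each covering block then defines a pattern on $Z$. Let $\Omega$ be the set of these patterns, so that

$$|\Omega|\le Ws^{2ck}\le\|f\|/2.$$

Any pattern on a subset of $Z$ that kills no gate extends to a member of $\Omega$.

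Since $Z$ is distinguishing, at least half of the monomials of $f$ have patterns outside $\Omega$. Assign to each of them the shortest prefix $\rho$ of its pattern that is not a prefix of any member of $\Omega$. Such a prefix kills some gate, but not all gates. For some $\omega\in\Omega$ and $z\in Z$, it agrees with $\omega$ before $z$, disagrees at $z$, and ends there.

We count these prefixes. Fix $\omega$ and a gate $F_i$, and consider the positions $z$ for which the resulting prefix does not kill $F_i$. The block containing $z$ must have a monomial whose first disagreement with $\omega$, among the variables of $Z$ in that block, is at $z$.

- At most $\log N$ blocks have more than one monomial. They account for at most $s\log N$ positions.
- Every other block consists of one variable. Among these, only the first that disagrees with $\omega$ can supply a position, since all later prefixes kill $F_i$.

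By (2), the number of assigned prefixes is at most $|\Omega|\,k(s\log N+1)\le W^2/2$. So one of them satisfies

$$\|f[\rho]\|\ge\|f\|/W^2>W^{2r-3}.$$

The nonzero $F_i[\rho]$ form a bounded circuit for $f[\rho]$ with at most $r-1$ gates. By induction, Step 3 outputs a grid that fits some $F_i[\rho]$.

This grid also fits $F_i$. Its cells lie inside blocks of $F_i$. They avoid the domain of $\rho$, whose variables form single-monomial blocks of $F_i[\rho]$. A grid pattern that killed $F_i$ would therefore also kill $F_i[\rho]$. ∎

### 5.4 Compression

The input of the last subroutine is zero or a gate in factored form, together with an integer $1\le r\le k$. Polynomials passed to recursive calls are first factored by Lemma 3.2.

**Algorithm 3: Compress$(f,r)$.**

1. If $f=0$, return the empty circuit. Otherwise write $f=Dg$, where $D$ is the product of the $s$-sparse monic irreducible factors of $f$.
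2. If $\|g\|\le S$, return the single gate $f$. If $\|g\|>kN$, fail. Otherwise expand $g$.
3. For each grid $\mathcal G$ in Grids$(g,r)$, let $Z$ be the union of its cells. For each $h$ in Subsums$(g,Z,\mathcal G)$ with $\mathrm{var}(h)\subseteq\mathrm{var}(g)$, and each $1\le r'<r$, call Compress$(h,r')$ and Compress$(g-h,r-r')$. If both succeed, return all their gates, each multiplied by $D$.
4. Fail.

**Lemma 5.6.** *Algorithm 3 runs in time $\mathrm{poly}(n)N^{O(k^3)}$. It either fails or returns an $(r,S)$-circuit for $f$ in the variables of $f$. It does not fail if $f$ has an $(r,s)$-circuit whose gates $F_i$ have a common divisor $D_0$ with $\|F_i/D_0\|\le N$ for all $i$.*

*Proof.* Any returned circuit has the stated form, by induction on $r$. Multiplication by $D$ preserves multilinearity because the recursive outputs use only variables of $g$. In Step 3 we have $|Z|\le s\log(sW)\le kN$. Each call makes $N^{O(k^2)}$ recursive calls and the depth is at most $k$, which gives the time bound.

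Now assume the last hypothesis, with $f\neq0$, and use induction on $r$. The divisor $D_0$ divides $D$. By (1), $g=f[\pi]$ for a pattern $\pi$ on $X\setminus\mathrm{var}(g)$, and this domain contains $\mathrm{var}(D_0)$. So the nonzero $F_i[\pi]$ form a bounded circuit for $g$, in the variables of $g$, with at most $r$ gates. In particular, $\|g\|\le kN$.

Suppose that $\|g\|>S=W^{2k}$. By Lemma 5.5, some grid in Step 3 fits a gate of this circuit, which we number first. The grid has size greater than $W$, so the blocks of that gate have total weight greater than $5ck^2$.

The polynomial $g$ has no $s$-sparse irreducible factor. Hence every block shared by all gates has polynomial 1 and weight zero. The second alternative of Lemma 4.7 is therefore impossible, and Subsums lists the sum $h$ of a nonempty proper set $I$ of the gates.

Both $h$ and $g-h$ have bounded circuits, with $|I|$ gates and at most $r-|I|$ gates, respectively. By induction, with $D_0=1$, both recursive calls succeed for $r'=|I|$. ∎

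## 6 Open Questions

- **An absolute exponent for $s$.** Is there an algorithm with running time $g(k)\cdot\mathrm{poly}(n,s)$ for some function $g$? Theorem 1 removes $k$ from the exponent of $n$, but not from the exponent of $s$. The question is interesting even if the output may have larger top fan-in.

- **Smaller output.** Can one keep the top fan-in $k$ and achieve bottom sparsity $g(k)\,s^{O(1)}$? Our algorithm stops splitting a cluster once the part outside its $s$-sparse factors has $s^{O(k^5)}$ monomials. Below that point the subsums need not be determined by $f$.

- **Higher individual degree.** Lemma 4.4 does not require multilinearity, but the separators of Section 4.2 rely on the factors of a gate being variable-disjoint. Does Theorem 1 extend to gates of bounded individual degree?
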